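# Multivariate histograms with bounded memory: a sharp threshold for exact minimax density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a bounded density with anisotropic and spatially varying smoothness from $n$ observations, when only $n^a$ bits may be kept in memory. We find an explicit threshold $a^*$ for every anisotropic Besov class with directional smoothness indices at most one. If $a>a^*$, one adaptive estimator attains the unrestricted minimax $L_2$ risk up to a factor $1+o(1)$. It is built from histograms, reads the data once, and runs in nearly linear time. If $a<a^*$, every estimator misses the classical rate by a power of $n$. We determine the optimal exponent for all $a$ and all classes, and the same estimator attains it. This strengthens a theorem of Klemelä, which gives the classical rate up to a logarithmic factor under more restrictive conditions on $a$ and on the class.

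**Mathematics Subject Classifications:** 62G07, 62C12, 62C20, 68W27

**Key Words:** anisotropic smoothness, compound decisions, memory constraints, presmoothing, sharp adaptation.

**Short title:** Histograms with bounded memory

# 1 Introduction

Let $X^1,\dots,X^n$ be independent observations with a bounded density $f$ on $[0,1]^d$. A histogram estimates $f$ and also compresses the sample, since the observations can be discarded once they are counted. We ask how far the sample can be compressed without any first order loss in the mean integrated squared error.

Suppose that $f$ has smoothness $s_l\le1$ in $L_{p_l}$ in direction $l$, and write
$$\sigma=\Big(\sum_{l=1}^d\frac1{s_l}\Big)^{-1},\qquad r=\frac{\sigma}{2\sigma+1},\qquad \nu=\sum_{l=1}^d\frac1{s_lp_l}.\tag{1}$$
Klemelä (2006, Theorem 1) presmooths the data on a grid of about $n^a$ cells and selects a dyadic partition from the cell frequencies. He obtains the risk bound $O((\log n/n)^{2r})$ when
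$$\sigma>(1/p_l-1/2)_+,\qquad \frac{r}{\sigma-(1/p_l-1/2)_+}<a<1,\qquad l=1,\dots,d.\tag{2}$$
His grid depends on the $s_l$, and his penalty depends on a bound for $f$.

We keep $a$ as the exponent of the amount of retained information, but allow any use of $n^a$ bits. We show that (2) can be replaced by the weaker condition
$$a>a^*=\max\{1-2r,\ 4r\nu-1\}.\tag{3}$$
Under (3) our estimator has no logarithmic loss and attains the minimax constant, without knowing any parameter of the class. When $a<a^*$, no estimator with this memory attains the exponent $2r$.

The estimator has two parts. A pilot sweeps through histograms of changing shapes and records only the cells that the previous histogram fails to predict. The pilot is then corrected by a table, which assigns values to local patterns of frequencies. The main step in the analysis is that blocks of a density can be exchanged at random almost without leaving the smoothness class. This implies that one rule, applied to every block, does as well as a minimax estimator.

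The closest earlier work falls into three groups.

1. *Rates of convergence.* Dyadic partition selection goes back to Donoho (1997). Akakpo (2012) removed Klemelä's logarithm for a range of classes with $p_1=\dots=p_d$. For unequal $p_l$, Goldenshluger and Lepski (2014) found the rates on $\mathbf R^d$ up to logarithms. Outside their tail zone, the exponent for squared $L_2$ loss is $\min\{2r,1/\nu\}$. Lepski (2015) obtained adaptation without logarithmic loss in white noise, apart from boundary cases. The idea of letting the shape of the bins depend on the size of the error comes from these two papers and from Kerkyacharian, Lepski and Picard (2001).

2. *Exact constants.* Sharp adaptive density estimators are known for Sobolev ellipsoids, following Pinsker (1980); see Rigollet and Tsybakov (2007) and Efromovich (2008). Zhang (2005) proved exact adaptation in white noise over Besov balls defined by wavelet coefficients. Exact constants are not preserved under a change to an equivalent norm, and our classes are defined by differences. Like Zhang, we use the compound decision principle of Robbins (1951). Pooling locations with equal patterns is the idea behind the denoiser of Weissman et al. (2005).

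3. *Limited memory and communication.* Quan and Lin (2024) found the memory needed for one-pass regression with homogeneous smoothness. Their exponent corresponds to the first term in (3). Acharya et al. (2021) studied univariate Besov densities with a limit on the bits sent per observation. Our lower bound for the second term in (3) follows the distributed data processing method of Braverman et al. (2016); see also Dagan and Shamir (2018).

To our knowledge, the threshold (3), the full trade-off below it, and exact minimaxity of a one-pass estimator above it are new.

Section 2 contains the estimator and its computation, and Section 3 the theorem and its proof. An oracle inequality and two approximation lemmas are proved in the Appendices.

# 2 Estimators

Fix $0<a\le1$, let $n$ be large, and put
$$\Lambda=\lceil\log n\rceil,\qquad m=\lfloor n/\Lambda\rfloor,\qquad S=\lceil n^ae^{-\sqrt{\log n}}\rceil .$$
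For $j\in\{0,1,\dots\}^d$, let $|j|=\sum_l j_l$ and let $\mathcal P_j$ be the partition of $[0,1)^d$ into half-open dyadic cells with sides $2^{-j_l}$. Write $\operatorname{proj}(y;z,t)$ for the point of $[z-t,z+t]$ nearest to $y$.

**Reading the sample.** A clock makes $n-2m$ ticks. At each tick we read an independent Poisson$(1)$ number of observations. Thus $\tau$ ticks give a Poisson process with intensity $\tau f$, and disjoint sets of ticks give independent processes. The first $m$ ticks form *phase I* and the other $n-3m$ form *phase II*. The last $m$ observations of the sample form *phase III*.

If the clock asks for more than $n-m$ observations, the estimate is the constant 1. This has probability at most $\exp(-cm^2/n)$, and our estimates lie in $[0,\Lambda]$. In the analysis we may therefore let the clock draw from an unlimited sample independent of phase III.

## 2.1 Pilot estimator

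The parameters are an integer $1\le K\le\log_2n$ and indices $j,j'$ with $|j|,|j'|\le\log_2n$. For $k=0,\dots,K$, put
$$\delta=2^{-K},\qquad t_k=2^k\delta,\qquad j(k)=\big\lfloor(1-k/K)j+(k/K)j'\big\rfloor ,$$
with coordinatewise rounding. Stages $k=0,\dots,K$ are run one after another in phase II.

**Sweeping.** At stage $k$, divide $\mathcal P_{j(k)}$ in lexicographic order into $N_k=\lceil 2^{|j(k)|}/S\rceil$ groups of at most $S$ cells. Watch the groups in turn, each for
$$\tau_k=\Big\lfloor\frac{n}{2(k+1)(k+2)N_k}\Big\rfloor$$
ticks. All stages together use at most $n/2$ ticks. On a cell $R$, let $H_k$ be the number of observations falling in $R$ while it is watched, divided by $\tau_k\operatorname{vol}(R)$.

**Recording.** We store only an approximation $\tilde H_k$ of $H_k$, starting from $\tilde H_{-1}=0$. The *prediction* for $R$ is the value of $\tilde H_{k-1}$ at the lower corner of $R$. If it differs from $H_k$ by more than $3t_k$, we record $R$ with its count and put $\tilde H_k=H_k$ on $R$. Otherwise we record nothing, and $\tilde H_k$ equals the prediction on $R$. In both cases $|\tilde H_k-H_k|\le3t_k$.

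**Definition 1** (Pilot.) *Put $F_K=\min\{\tilde H_K,\Lambda\}$ and*
$$F_k=\operatorname{proj}(\tilde H_k;F_{k+1},12t_k),\qquad k=K-1,\dots,0.$$
*The pilot is $\tilde f=F_0$. If some $\tau_k$ is zero, or some stage needs more than $S$ records, put $\tilde f=0$ instead.*

## 2.2 Patterns and tables

The parameters are an index $J$ with $2^{|J|}\le S$, a power of two $T\le\min_l2^{J_l}$ with $T^d\le\sqrt\Lambda$, and $\eta\in\{1,1/2,\dots,1/\Lambda\}$. Put $v=2^{-|J|}$ and $\mu=(n-3m)v$. Group the cells of $\mathcal P_J$ into *blocks* with $T$ cells along each side. We write a cell as $(Q,i)$, where $Q$ is its block and $i\in\{0,\dots,T-1\}^d$ is its position.

**Padding.** Let $\hat\lambda_Q$ be the phase I count of $Q$ divided by $m\operatorname{vol}(Q)$. Put
$$\lambda_Q=\eta\lceil\hat\lambda_Q/\eta\rceil+\eta,\qquad e_Q=\lambda_Q-\hat\lambda_Q\in[\eta,2\eta).$$
Let $Y_Q(i)$ be the phase II count of $(Q,i)$ plus an independent Poisson$(\mu e_Q)$ variable. This brings every block close to one of a few common levels.

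**Patterns.** Put $\Delta=\lceil\sqrt\mu/\Lambda\rceil$ and $y_Q(i)=\Delta\lfloor Y_Q(i)/\Delta\rfloor$. Call $Q$ *regular* if $\lambda_Q\le\Lambda$ and $|y_Q(i)-\mu\lambda_Q|\le\Lambda\sqrt\mu$ for all $i$. The pattern of a regular block is $\operatorname{pat}(Q)=(\lambda_Q,y_Q)$. All other blocks share one further pattern. The number of possible patterns is at most
$$\Lambda^2(2\Lambda^2+1)^{\sqrt\Lambda}+1=n^{o(1)}.\tag{4}$$

**Tables.** A table $\theta$ assigns to each pattern and position a value $k/(\Lambda\sqrt\mu)$, where $k$ is an integer with $|k|\le\Lambda^2$. It defines the step function
$$f_\theta=\hat\lambda_Q+\theta(\operatorname{pat}(Q),i)\quad\text{on the cell }(Q,i).$$

## 2.3 The final estimator

For $A\in\{1,\dots,\Lambda\}$, take the function $\operatorname{proj}(f_\theta;\tilde f,A\delta)$, truncate it to $[0,\Lambda]$, and round it down to a multiple of $1/n$. Let $\mathcal G$ be the collection of these *candidates*, over all $(K,j,j',J,T,\eta,A)$ and all tables.

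**Definition 2** *Let $Z^1,\dots,Z^m$ be independent uniform points in $[0,1]^d$. The estimator $\hat f_{n,a}$ is a minimizer over $g\in\mathcal G$ of*
$$\gamma(g)=\frac1m\sum_{k=1}^m\big[g(Z^k)^2-2g(X^{n-m+k})\big].\tag{5}$$

## 2.4 Algorithms and computational complexity

There are $O(\Lambda^{3d+4})$ parameter vectors, and we process them in parallel. Each needs $O(S\Lambda)$ counters and records of $O(\Lambda)$ bits. A value of $\tilde H_k$ is found by at most $k+1$ searches among the records.

For a fixed parameter vector, (5) is a sum of terms that each involve only one entry of the table. In phase III we therefore keep one running sum for each entry and each of its $2\Lambda^2+1$ values, and we minimize entry by entry. By (4) these sums take $n^{o(1)}$ bits.

The total memory is $S\Lambda^{O(1)}+n^{o(1)}$, which is at most $n^a$ bits for large $n$. The sample is read once. The number of operations is $O(n\Lambda^{3d+7})$, where generating a uniform or Poisson variable counts as one operation.

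# 3 Rates of convergence and exact minimaxity

Let $s\in(0,1]^d$, $p\in[1,\infty]^d$, $L\in(0,\infty)^d$ and $1<B<\infty$. Let $D_h^lf(x)$ be the increment of $f$ when $x_l$ increases by $h$. Its norms are taken over $\{x\in[0,1]^d:x_l<1-h\}$. The class $\mathcal F=\mathcal F_{sp}(L,B)$ consists of the densities $f\le B$ on $[0,1]^d$ with
$$\|D_h^lf\|_{p_l}\le L_lh^{s_l},\qquad 0<h<1,\quad l=1,\dots,d.$$
For equal $L_l$ this is the class of Klemelä (2006). The minimax risk over all estimators is
$$\mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|_2^2 .$$

An estimator *has memory $n^a$* if it reads the observations in order, keeps a state of at most $n^a$ bits between observations, and computes the estimate from the final state. The updates and the output are arbitrary measurable maps. They may depend on the time, on $\mathcal F$, and on an independent random seed. Let $\mathcal R_n(a)$ be the minimax risk over these estimators.

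**The result.** With the notation (1) and the convention $1/0=\infty$, put
$$\rho(a)=\min\Big\{2r,\ 2\sigma a,\ \frac{1+a}{2\nu},\ \frac a{(\nu-1)_+}\Big\}.\tag{6}$$

**Theorem 1** *Let $0<a\le1$. The estimator $\hat f_{n,a}$, whose construction depends only on $n$, $d$ and $a$, has the following properties for every class $\mathcal F=\mathcal F_{sp}(L,B)$.*

*(i) If $a>a^*$, where $a^*$ is defined in (3), then $\mathcal R_n\asymp n^{-2r}$ and*
$$\lim_{n\to\infty}\frac{\sup_{f\in\mathcal F}E_f\|\hat f_{n,a}-f\|_2^2}{\mathcal R_n}=1 .$$

*(ii) With no restriction on the parameters,*
$$\sup_{f\in\mathcal F}E_f\|\hat f_{n,a}-f\|_2^2=n^{-\rho(a)+o(1)},\qquad \mathcal R_n(a)=n^{-\rho(a)+o(1)}.$$
*We have $\rho(a)<2r$ exactly when $a<a^*$. The lower bound remains true if any fixed number of passes over the data is allowed.*

**Remark 1** (Comparison with (2).) Put $\vartheta=\max_l(1/p_l-1/2)_+/\sigma$. Condition (2) says that $\vartheta<1$ and $(1-2r)/(1-\vartheta)<a<1$. Since $\nu\le\vartheta+1/(2\sigma)$ and $\sigma\le1$,
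$$a^*\le(1-2r)\max\{1,4\vartheta-1\}\le\frac{1-2r}{1-\vartheta}.$$
The last inequality is strict as soon as some $p_l<2$. Thus (i) covers all of (2).

For example, let $d=2$ and $s=(1,1)$. For $p=(3/2,3/2)$, condition (2) requires $a>3/4$, whereas $a^*=1/2$. For $p=(8/7,8/7)$, no $a$ satisfies (2), whereas $a^*=3/4$.

**Remark 2** (The price of spatial inhomogeneity.) Let $\Gamma=\sum_l(1/p_l-1/2)/s_l$, so that $a^*=1-2r+r(4\Gamma-2)_+$. For $\Gamma\le1/2$ the threshold does not depend on $p$. For $1/2<\Gamma<1$ it lies strictly between $1-2r$ and 1. Yet the proof of Lemma 1 shows that the pilot used in (i) makes only $O(n^{1-2r})$ records on average. In this range, finding a rate optimal estimate takes polynomially more memory than storing it.

**Remark 3** (Scope.) We do not evaluate the minimax constant. For $a\le a^*$ we determine only the exponent. The estimator is randomized and is not the dyadic histogram. The results are asymptotic for fixed $d$.

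## 3.1 Proof of Theorem 1

We first outline the proof. The letters $c,C$ denote positive constants depending only on $a,d,s,p,L,B$. All bounds are for large $n$ and are uniform in $f\in\mathcal F$.

**Step 1.** *(Selection.)* By (4), $\log\#\mathcal G=n^{o(1)}$. Apply Lemma 5(b) conditionally on the candidates, with equal weights, $H=\Lambda$ and $\epsilon=1/\Lambda$. This gives
$$E\|\hat f_{n,a}-f\|_2^2\le(1+o(1))\,E\min_{g\in\mathcal G}\|g-f\|_2^2+n^{-1+o(1)}.\tag{7}$$
The remainder is negligible because $2r\le2/3$.

**Step 2.** *(The pilot.)* Suppose that
$$0<\kappa\le r,\qquad \kappa<\sigma a,\qquad 4\nu\kappa<1+a,\qquad 2(\nu-1)\kappa<a.\tag{8}$$
Lemma 1 gives a pilot with $\delta\asymp n^{-\kappa}$ and risk at most $C\delta^2$. Any candidate with this pilot and $A=1$ obeys the same bound. Every $0<\kappa<\rho(a)/2$ satisfies (8), so (7) proves the upper bounds in (ii).

If $a>a^*$, then $\kappa=r$ satisfies (8). Indeed, $r/\sigma=1-2r<a$ and $4\nu r<1+a$. The latter gives $2\nu r<1$, and hence $2(\nu-1)r<1-2r<a$. Thus $\mathcal R_n\le Cn^{-2r}$. The same calculation with weak inequalities shows that $\rho(a)=2r$ exactly when $a\ge a^*$.

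**Step 3.** *(Step functions.)* Let $a>a^*$. Step functions that nearly satisfy the constraints of $\mathcal F$ at grid increments can be estimated with risk nearly $\mathcal R_n$.

**Step 4.** *(Exchanging blocks.)* For each $f$, nearly the same risk is achieved by one rule applied separately to every block.

**Step 5.** *(Tabulating the rule.)* A table imitates this rule. For every $\varepsilon>0$ we obtain
$$E\min_{g\in\mathcal G}\|g-f\|_2^2\le\mathcal R_n+C\varepsilon n^{-2r}.\tag{9}$$

**Step 6.** *(Lower bounds.)* We have $\mathcal R_n\ge cn^{-2r}$ and $\mathcal R_n(a)\ge n^{-\rho(a)-o(1)}$. Together with (7) and (9), this proves the theorem.

### 3.1.1 Step 2

Let $P_k^l$ denote averaging in direction $l$ over dyadic intervals of length $2^{-k}$, and put $P_j=P^1_{j_1}\cdots P^d_{j_d}$. These operators contract every $L_p$ norm, and
$$g-P_jg=\sum_{l=1}^dP^1_{j_1}\cdots P^{l-1}_{j_{l-1}}(g-P^l_{j_l}g).\tag{10}$$
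Let $\mathcal A$ be the set of functions $0\le g\le B+1$ with $\|g-P^l_kg\|_{p_l}\le4L_l2^{-ks_l}$ for all $k$ and $l$. By Lemma 6, $\mathcal F\subset\mathcal A$.

**Lemma 1** *Assume (8) and let $K=\lfloor\kappa\log_2n\rfloor$. There are a constant $q>2$ and admissible $j,j'$ with the following property. If the ticks give independent Poisson processes with intensity $g\in\mathcal A$, then for all $A\ge16$,*
$$E\int(\tilde f-g)^2\,1\{|\tilde f-g|>A\delta\}\le C\delta^2\big(A^{2-q}+\Lambda^2\delta^{q-2}\big).$$
*In particular, $E\|\tilde f-g\|_2^2\le C\delta^2$.*

*Proof.* Choose $q>2$ with $2q\nu\kappa<1+a$ and $q(\nu-1)\kappa<a$. For a large fixed integer $c_0$, put
$$j_l=\lfloor K/s_l\rfloor+c_0,\qquad j'_l=\lfloor qK/(s_lp_l)\rfloor+c_0 .$$
These are admissible because $\kappa/\sigma<1$ and $q\nu\kappa<1$. The number $j_l(k)-c_0$ is within 2 of $(K-k+qk/p_l)/s_l$. With $x=k/K$ and $v_k=2^{-|j(k)|}$, we therefore have
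$$t_k=\delta^{1-x},\qquad v_k\asymp\delta^{(1-x)/\sigma+xq\nu}.\tag{11}$$

*Bias.* If $c_0$ is large, the $l$th term of (10) at resolution $j(k)$ has $L_{p_l}$ norm at most $t_k2^{-qk/p_l}/(2d)$. Markov's inequality gives
$$\operatorname{vol}\{|g-P_{j(k)}g|>t_k/2\}\le d2^{-qk}.\tag{12}$$

*Noise.* By (11), $n\delta^{1/r}\ge1$, and the choice of $q$,
$$\begin{aligned}
nv_kt_k^2&\asymp(n\delta^{1/r})^{1-x}(n\delta^{q\nu})^x\ge2^{ck},\\
nSv_k^2t_k^2&\asymp(n\delta^{1/r}\cdot S\delta^{1/\sigma})^{1-x}(nS\delta^{2q\nu})^x\ge n^c .
\end{aligned}$$
Also $1/N_k\ge\frac12\min\{1,Sv_k\}\ge S/(2n)$. Hence $\min_k\tau_k\to\infty$ and $\tau_kv_kt_k^2\ge c2^{ck}/(k+1)^2$.

Call a cell *noisy* if $|H_k-P_{j(k)}g|>t_k/2$ on it. These events are independent over the cells. By Bernstein's inequality each has probability at most $2\exp(-c\tau_kv_kt_k^2)\le C2^{-qk}$. With (12), the set $\mathcal N_k=\{|H_k-g|>t_k\}$ thus has expected volume at most $C2^{-qk}$.

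*Records.* Uniformly in $k$,
$$2^{-qk}/v_k\asymp(\delta^{-1/\sigma})^{1-x}(\delta^{-q(\nu-1)})^x=o(S).\tag{13}$$
In particular, stage 0 has fewer than $S$ cells. Let $R$ be recorded at stage $k\ge1$, and let $R'\in\mathcal P_{j(k-1)}$ contain its lower corner. On $R\cap R'$,
$$|H_k-H_{k-1}|>3t_k-3t_{k-1}=t_k+t_{k-1},$$
so $R\cap R'\subset\mathcal N_k\cup\mathcal N_{k-1}$. Intersecting dyadic intervals are nested, and $j(k)-j(k-1)$ is bounded. Therefore $\operatorname{vol}(R\cap R')\ge cv_k$.

The number of records is thus at most $C2^{-qk}/v_k$ plus $C$ times the number of noisy cells at stages $k-1$ and $k$. By (13) and Chernoff's inequality, the probability that some stage needs more than $S$ records is at most $Ke^{-cS}$.

*Error.* Suppose that no stage does. Outside $\bigcup_{i\ge k}\mathcal N_i$ we have $|\tilde H_i-g|\le4t_i$ for all $i\ge k$. Downward induction gives $F_i=\tilde H_i$ for these $i$. Since $|F_0-F_k|\le12\sum_{i<k}t_i\le12t_k$, we get $|\tilde f-g|\le16t_k$ there. Hence
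$$E\operatorname{vol}\{|\tilde f-g|>16t_k\}\le C2^{-qk},\qquad k=0,\dots,K.$$
We always have $|\tilde f-g|\le C\Lambda$. Summing over the dyadic ranges of the error proves the lemma. □

### 3.1.2 Step 3

In Steps 3–5 we assume $a>a^*$ and use the pilot of Lemma 1 with $\kappa=r$. Fix $0<\varepsilon<1$ and choose the other parameters as follows.

- Take $A$ so large that the bound in Lemma 1 is at most $\varepsilon\delta^2$.
- Put $J_l=\lfloor K/s_l\rfloor+c_1$ and $w_l=2^{-J_l}$, with a fixed integer $c_1$ so large that $\sum_lL_lw_l^{s_l}\le\varepsilon\delta/A$.
- Take $\eta\le\min\{\varepsilon,1/4\}$ with $1/\eta$ an integer.
- A fixed $T$ will be chosen last, in Step 4.

These choices are admissible, since $2^{|J|}=O(n^{1-2r})=o(S)$. We have $w_l^{s_l}\asymp\delta$ and $\mu\asymp\delta^{-2}$, with constants that depend on $\varepsilon$ but not on $T$. The symbols $O$ and $o$ refer to $n\to\infty$ with $\varepsilon$ and $T$ fixed.

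**Truncated loss.** The function $\Phi(z)=\min\{z^2,4A^2\delta^2\}$ is Lipschitz with constant $4A\delta$. For $g\in\mathcal A$ and any random function $\hat g$,
$$E\|\operatorname{proj}(\hat g;\tilde f,A\delta)-g\|_2^2\le E\int\Phi(\hat g-g)+4\varepsilon\delta^2.\tag{14}$$
Indeed, where $|\tilde f-g|\le A\delta$, we project on an interval of length $2A\delta$ that contains $g$. Elsewhere the error is at most $2|\tilde f-g|$. No independence between $\hat g$ and $\tilde f$ is needed.

**A class of step functions.** Let $\mathcal B$ be the set of step functions $b$ on $\mathcal P_J$ such that
$$0\le b\le B+3\eta+1/\Lambda,\qquad \Big|\int b-1-3\eta\Big|\le1/\Lambda,$$
and, for every $l$ and every multiple $h$ of $w_l$,
$$\|D_h^lb\|_{p_l}\le(1+2\eta)L_lh^{s_l}.\tag{15}$$
Put $\mu'=(1-\eta)\mu$.

**Lemma 2** *From independent Poisson cell counts with means $\mu'b$, one can construct an estimator $\hat b$ with*
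$$\sup_{b\in\mathcal B}E\|\hat b-b\|_2^2\le\mathcal R_n+C\varepsilon\delta^2 .$$

*Proof.* Let $F$ be the interpolant of $b$ in Lemma 7. Then $\|F-b\|_1\le C\varepsilon\delta/A$, so $I=\int F\to1+3\eta$ uniformly in $b$. By Lemma 7(b), (15) and $B>1$, we have $F/I\in\mathcal F$.

By Lemma 7(c), we can generate a Poisson process with intensity $n'F$, where $n'\sim(1-\eta)n$. Since $(1-\eta)(1+3\eta)>1$, it has at least $n$ points except with exponentially small probability. Given their number, the points are i.i.d. with density $F/I$.

Take an estimator with values in $[0,B]$ and maximal risk over $\mathcal F$ at most $\mathcal R_n+1/n$. Apply it to $n$ randomly chosen points, or use 0 if there are too few. Multiply the result by the number of points divided by $n'$. This factor estimates $I$ with mean squared error $O(1/n)$. We obtain $\hat F$ with
$$E\|\hat F-F\|_2^2\le(1+3\eta)^2\mathcal R_n+o(\delta^2).$$
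Since $\mathcal R_n\le C\delta^2$,
$$E\int\Phi(\hat F-b)\le E\|\hat F-F\|_2^2+4A\delta\|F-b\|_1\le\mathcal R_n+C\varepsilon\delta^2 .$$

Spreading each count uniformly over its cell gives a Poisson process with intensity $(\mu'/v)b$, where $\mu'/v\ge n/2$. Splitting it at random supplies the ticks for a pilot $\tilde f$. By Lemma 6, $b\in\mathcal A$. Hence (14) applies to $\hat b=\operatorname{proj}(\hat F;\tilde f,A\delta)$. □

### 3.1.3 Step 4

Let $\bar f=P_Jf$. By Jensen's inequality, $\|D_h^l\bar f\|_{p_l}\le L_lh^{s_l}$ for multiples $h$ of $w_l$. Condition on phase I and put
$$u_Q(i)=\bar f(Q,i)+e_Q\in[\eta,B+1].$$
The $Y_Q(i)$ are then independent Poisson variables with means $\mu u_Q(i)$. For vectors indexed by positions, $|\cdot|$ is the Euclidean norm.

**Lemma 3** *There is a fixed $T$ such that for large $n$, every $f\in\mathcal F$ and every outcome of phase I, some map $\psi$ satisfies*
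$$v\sum_QE|\psi(Y_Q)-u_Q|^2\le\mathcal R_n+C\varepsilon\delta^2 .$$

The map $\psi$ may depend on $f$ and on phase I, but not on $Q$.

*Proof.* We group the blocks into types, find a good rule for each type, and then select the type from the data.

*Types.* Put $s_*=\min_ls_l$ and
$$\operatorname{dep}(i)=\min_l\min\{i_l+1,T-i_l\},\qquad \phi(i)=\frac\eta2\operatorname{dep}(i)^{s_*}\min_lL_lw_l^{s_l}.$$
Thus $\phi_{\max}=\max_i\phi(i)=O(\delta)$. For $\xi\in[0,1)$, the *type* of a vector $u$ is
$$z(u)=\big(\lfloor u(i)/\phi(i)+\xi\rfloor\big)_i .$$
The type of a block $Q$ is $z(u_Q)$. Vectors of equal type differ by at most $\phi(i)$ at position $i$. So the type fixes a block accurately near its boundary and only roughly in its interior. We keep $\xi$ fixed for now; the bounds are uniform in $\xi$.

*A prior.* Independently for each $Q$, draw $Q^*$ uniformly from the blocks having the type of $Q$. Define
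$$b(Q,i)=u_{Q^*}(i)+3\eta-e_Q .$$
Then $b\ge0$ and
$$|b-\bar f-3\eta|\le\phi(i)\quad\text{on }(Q,i).\tag{16}$$
We claim that $b\in\mathcal B$ with probability $1-o(1)$. By (16), only (15) needs proof.

Fix $l$ and $h=kw_l$, and write $p=p_l$. Let $D^*$ equal $D_h^lb$ where both ends of the increment lie in one block, and $D_h^l\bar f$ elsewhere. If the ends lie in different blocks, both have depth at most $k$. Hence (16) gives
$$|D^l_hb-D^*|\le\eta L_lh^{s_l}.$$
It remains to show that $\|D^*\|_p\le(1+\eta)L_lh^{s_l}$. If $k\ge T$, then $D^*=D_h^l\bar f$. If $p=\infty$, every value of $D^*$ is a value of $D^l_h\bar f$. In both cases the bound holds surely.

There remain finitely many pairs $(l,k)$, with $k<T$ and $p<\infty$. Let $V(Q)$ be the integral of $|D_h^l\bar f|^p$ over the increments inside $Q$. Then
$$\|D^*\|_p^p=\|D_h^l\bar f\|_p^p+\sum_Q[V(Q^*)-V(Q)].$$
The sum has mean zero, because each block is drawn once on average.

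Put $\zeta=2\phi_{\max}(T^dv)^{1/p}$. Minkowski's inequality gives $|V(Q^*)^{1/p}-V(Q)^{1/p}|\le\zeta$, so
$$|V(Q^*)-V(Q)|\le x_Q:=p\zeta\,(V(Q)^{1/p}+\zeta)^{p-1}.$$
We have $\sum_QV(Q)=O(\delta^p)$, $\sum_Q\zeta^p=O(\delta^p)$ and $\zeta=o(\delta)$. Hence $\sum_Qx_Q=O(\delta^p)$ and $\max_Qx_Q=o(\delta^p)$. The variance of the sum is therefore $o(\delta^{2p})$. Since $h^{s_l}\asymp\delta$, Chebyshev's inequality proves the claim.

*The Bayes rule.* Under this prior, suppose we observe independent Poisson vectors with means $\mu'u_{Q^*}$. Adding Poisson variables with the known means $\mu'(3\eta-e_Q)$ gives the counts of Lemma 2. Replace $\hat b$ by $\operatorname{proj}(\hat b;\bar f+3\eta,\phi_{\max})$. By (16), this does not increase the loss, and the loss is now $O(\delta^2)$ even when $b\notin\mathcal B$. So the Bayes risk for estimating $b$ is at most $\mathcal R_n+C\varepsilon\delta^2$.

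By independence, the posterior mean of $u_{Q^*}$ depends only on the counts in $Q$. It is given by a map $\psi_z$, with coordinates in $[0,B+1]$, that depends on $Q$ only through its type $z$. Each block is drawn once on average, so the Bayes risk equals the left side of
$$v\sum_QE|\psi_{z(u_Q)}(Y'_Q)-u_Q|^2\le\mathcal R_n+C\varepsilon\delta^2,\tag{17}$$
where $Y'_Q$ is a Poisson vector with mean $\mu'u_Q$.

*Selecting the type.* Split $Y_Q$ by thinning into independent Poisson vectors $Y_Q'$ and $Y_Q''$, with means $\mu'u_Q$ and $\eta\mu u_Q$. Put $\hat z=z(Y_Q'/\mu')$. For $\beta>0$, give each type $z$ that occurs among the blocks the weight
$$\pi(z)=\prod_i\tanh(\beta/2)\,e^{-\beta|z_i-\hat z_i|}.$$
These weights sum to at most one. Conditionally on $Y_Q'$, use $Y_Q''$ and Lemma 5(a), with $\epsilon=\eta$, to select $\hat u_Q$ among the vectors $\psi_z(Y_Q')$. Then
$$(1-\eta)E|\hat u_Q-u_Q|^2\le E|\psi_{z(u_Q)}(Y_Q')-u_Q|^2+\frac{4(B+1)}{\eta^2\mu}E\log\frac1{\pi(z(u_Q))}.\tag{18}$$

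Now let $\xi$ be uniform on $[0,1)$. For real $x,y$ we have $E|\lfloor x+\xi\rfloor-\lfloor y+\xi\rfloor|=|x-y|$. Hence
$$E|z_i(u_Q)-\hat z_i|\le\frac{\sqrt{(B+1)/\mu'}}{\phi(i)}\le C_\varepsilon\operatorname{dep}(i)^{-s_*},$$
where $C_\varepsilon$ denotes constants that do not depend on $T$ or $\beta$. Multiply the last term of (18) by $v$ and sum over the $1/(vT^d)$ blocks. The result is at most
$$C_\varepsilon\delta^2\Big[\log\coth(\beta/2)+\beta T^{-d}\sum_i\operatorname{dep}(i)^{-s_*}\Big].$$
The average of $\operatorname{dep}(i)^{-s_*}$ tends to zero as $T\to\infty$. Choosing first $\beta$ and then $T$ large makes this expression at most $\varepsilon\delta^2$.

The randomized rule $Y_Q\mapsto\hat u_Q$ is the same for all blocks. Let $\psi$ be its average over $\xi$ and the thinning. The lemma follows from (17), (18) and Jensen's inequality. □

### 3.1.4 Step 5

Let $W$ be an independent vector, indexed by positions, whose coordinates are i.i.d. uniform on $\{0,\dots,\Delta-1\}$. For a regular pattern $(\lambda,y)$, let $\theta((\lambda,y),i)$ be the admissible value nearest to $\psi_i(y+W)-\lambda$. For the remaining pattern put $\theta=0$. This table depends on $f$, $W$ and phase I, which is allowed because the minimum in (9) is inside the expectation.

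Call $Q$ *good* if it is regular and $|u_Q(i)-\lambda_Q|\le\Lambda/\sqrt\mu$ for all $i$. Since $u_Q(i)-\lambda_Q=\bar f(Q,i)-\hat\lambda_Q$, on each cell of a good block we have
$$|f_\theta-\bar f|\le|\psi_i(y_Q+W)-u_Q(i)|+\frac1{\Lambda\sqrt\mu}.\tag{19}$$

By (10) and Lemma 6, the $L_1$ distance from $\bar f$ to its block averages is $O(\delta)$. The variance of $\hat\lambda_Q$ is at most $B/(mT^dv)=O(\Lambda/\mu)$. Hence
$$v\sum_{Q,i}E|u_Q(i)-\lambda_Q|=O\big(\sqrt{\Lambda/\mu}\big).$$
Also $E|y_Q(i)/\mu-u_Q(i)|=O(\mu^{-1/2})$ and $E\lambda_Q\le B+1$. By Markov's inequality, the blocks that are not good have expected volume $o(1)$. They contribute $o(\delta^2)$ to the truncated loss.

A Poisson law with mean at least $\eta\mu$ is unimodal, and its largest atom is $O(\mu^{-1/2})$. Averaging it over consecutive runs of $\Delta$ integers therefore changes it by $O(\Delta/\sqrt\mu)=o(1)$ in total variation. So, given phase I, the laws of $y_Q+W$ and $Y_Q$ are at distance $o(1)$, uniformly in $Q$. Since $\Phi=O(\delta^2)$, inequality (19) and Lemma 3 give
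$$E\int\Phi(f_\theta-\bar f)\le\mathcal R_n+C\varepsilon\delta^2 .$$

Replacing $\bar f$ by $f$ costs at most $4A\delta\|f-\bar f\|_1\le8\varepsilon\delta^2$. Now apply (14). Truncation to $[0,\Lambda]$ does not increase the loss, and rounding adds $O(\Lambda/n)$. This proves (9).

### 3.1.5 Step 6

Fix a nonzero smooth function $G$ with compact support in $(0,1)^d$, such that $\int G=0$, $|G|\le1$ and $|\partial_lG|\le1$. Let $t=t_n\to0$ and $\alpha=\alpha_n\le1/2$ be bounded below by powers of $1/n$. Divide direction $l$ into
$$m_l=\Big\lfloor\big(L_l/(8t\alpha^{1/p_l})\big)^{1/s_l}\Big\rfloor$$
equal intervals. This gives $M\asymp t^{-1/\sigma}\alpha^{-\nu}$ boxes. Let $G_i$ be $G$ transported affinely to box $i$, with its height unchanged.

**Lemma 4** *Assume that $\alpha M$ grows at least like a positive power of $n$. The maximal risk over $\mathcal F$ is at least $c\alpha t^2$ in each of the following cases.*

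*(a) The estimator is arbitrary and $nt^2\le M$.*

*(b) The estimator has memory $n^a$ and $n^a=o(\alpha M)$.*

*(c) The estimator has memory $n^a$, $t\le1/(4\Lambda)$, and $n^a\lceil n/M\rceil=o(M)$.*

*In (b) and (c), any fixed number of passes is allowed.*

*Proof.* Let $\omega_1,\dots,\omega_M$ be i.i.d. Bernoulli$(\alpha)$, and put $f_\omega=1+t\sum_i\omega_iG_i$. Except with probability $e^{-\alpha M/3}=o(\alpha)$, we have $\sum_i\omega_i\le2\alpha M$. In that case $D_h^lf_\omega$ is bounded by $2t(hm_l)^{s_l}$ and vanishes outside a set of volume $4\alpha$. Hence $f_\omega\in\mathcal F$.

Let $\hat\omega_i$ be the coefficient of $tG_i$ in the orthogonal projection of $\hat f-1$, truncated to $[0,1]$. By Bessel's inequality,
$$\|\hat f-f_\omega\|_2^2\ge t^2\|G\|_2^2\,M^{-1}\sum_i(\hat\omega_i-\omega_i)^2 .$$
The exceptional event contributes $o(\alpha t^2)$ to the mean of the right side.

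Let $V_i$ be any random element that determines $\hat f$. Let $Q_{i0},Q_{i1}$ be its laws given $\omega_i=0,1$, and let $d_i$ be their total variation distance. The Bayes risk for $\omega_i$ gives
$$E(\hat\omega_i-\omega_i)^2\ge\int\frac{\alpha(1-\alpha)\,dQ_{i0}\,dQ_{i1}}{(1-\alpha)\,dQ_{i0}+\alpha\,dQ_{i1}}\ge\frac\alpha2(1-d_i).$$
It is thus enough to keep $M^{-1}\sum_id_i$ away from 1. Below, $\operatorname{KL}$ is the Kullback–Leibler divergence and $\mathrm I$ is mutual information.

(a) Let $V_i$ consist of the data, the seed and $\omega_{-i}=(\omega_k)_{k\ne i}$. Then $\operatorname{KL}(Q_{i1}\|Q_{i0})\le nt^2/M\le1$. Pinsker's inequality gives $d_i\le2^{-1/2}$.

(b) Let $V_i=V$ consist of the final state and the seed. The $\omega_i$ are independent, so $\sum_i\mathrm I(\omega_i;V)\le n^a$. By Pinsker's inequality,
$$\mathrm I(\omega_i;V)\ge\alpha\operatorname{KL}\big(Q_{i1}\,\|\,(1-\alpha)Q_{i0}+\alpha Q_{i1}\big)\ge\alpha d_i^2/2 .$$
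Hence $M^{-1}\sum_id_i^2\to0$.

(c) Cut the sample into $\lceil n/M\rceil$ consecutive batches of at most $M$ observations. Since $\int G=0$, the box labels of the observations are i.i.d. uniform and independent of $\omega$. Except with probability at most $(n+M)/\Lambda!=o(1)$, no batch has more than $\Lambda$ observations in one box. Condition on such labels and on the seed.

Let $X_{ki}$ be the observations of batch $k$ in box $i$. Given $\omega$, the $X_{ki}$ are independent. The likelihood ratio $\ell_{ki}$ of $X_{ki}$, for $\omega_i=1$ against $\omega_i=0$, lies between $(1-t)^\Lambda$ and $(1+t)^\Lambda$. Thus $|\ell_{ki}-1|\le1/2$.

Let $W$ list the states at the ends of all batches in all passes. It has $O(n^a\lceil n/M\rceil)=o(M)$ bits. Each event $\{W=w\}$ is a product set over the batches, because it requires each batch to carry given incoming states to given outgoing states.

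Fix $i$ and $\omega_{-i}$. Let $\mathbb P_0,\mathbb P_1$ be the laws of $W$ under $\omega_i=0,1$, and let $E_0$ be expectation under $\omega_i=0$. By the product property, the batches are conditionally independent given $W$. Hence
$$\frac{d\mathbb P_1}{d\mathbb P_0}(W)=\prod_k\bar\ell_k,\qquad \bar\ell_k=E_0[\ell_{ki}\mid W].$$
We have $E_0\bar\ell_k=1$, and $-\log x\le1-x+(1-x)^2$ for $x\ge1/2$. Moreover, $|\bar\ell_k-1|$ is at most the total variation distance between the law of $X_{ki}$ given $W$ and its law without this conditioning. Pinsker's inequality now gives
$$\operatorname{KL}(\mathbb P_0\|\mathbb P_1)\le\sum_kE_0(\bar\ell_k-1)^2\le\frac12\sum_k\mathrm I(X_{ki};W\mid\omega_{-i},\omega_i=0).$$

Average over $\omega_{-i}$, use $\Pr(\omega_i=0)\ge1/2$, and sum over $i$. Conditional independence of the $X_{ki}$ yields
$$\sum_iE\operatorname{KL}(\mathbb P_0\|\mathbb P_1)\le\sum_{k,i}\mathrm I(X_{ki};W\mid\omega)\le\mathrm I\big((X_{ki})_{k,i};W\mid\omega\big)=o(M).$$
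Let $V_i$ consist of $W$, $\omega_{-i}$, the labels and the seed. One more use of Pinsker's inequality shows that $M^{-1}\sum_id_i\to0$. □

**Choice of $t$ and $\alpha$.** Case (a), with $\alpha=1/2$ and $t$ a small multiple of $n^{-r}$, gives $\mathcal R_n\ge cn^{-2r}$. Let $\varepsilon>0$ be arbitrary. Case (b), with $\alpha=1/2$ and $t=n^{-\sigma a-\varepsilon}$, gives the second term of (6).

Suppose that $\nu>1$ and take $t=1/(4\Lambda)$, so that $M\ge\alpha^{-\nu}$. Case (c), with $\alpha=n^{-(1+a)/(2\nu)-\varepsilon}$, gives the third term of (6). Case (b), with $\alpha=n^{-a/(\nu-1)-\varepsilon}$, gives the fourth.

If $\nu\le1$, these two terms do not affect the minimum. Indeed, $x=\min\{2r,2\sigma a\}$ satisfies $x+x/(2\sigma)\le1$ and $x/(2\sigma)\le a$. Adding these inequalities and using $\sigma\le1$ gives $x\le(1+a)/2\le(1+a)/(2\nu)$. This completes the proof of Theorem 1. □

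# References

Acharya, J., Canonne, C. L., Singh, A. V. and Tyagi, H. (2021), 'Optimal rates for nonparametric density estimation under communication constraints', *Adv. Neural Inf. Process. Syst.* **34**.

Akakpo, N. (2012), 'Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection', *Math. Methods Statist.* **21**, 1–28.

Barron, A. R. (1991), Complexity regularization with application to artificial neural networks, *in* 'Nonparametric Functional Estimation and Related Topics', Kluwer, pp. 561–576.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016), Communication lower bounds for statistical estimation problems via a distributed data processing inequality, *in* 'Proc. 48th ACM Symposium on Theory of Computing'.

Dagan, Y. and Shamir, O. (2018), Detecting correlations with little memory and communication, *in* 'Proc. 31st Conference on Learning Theory'.

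Donoho, D. L. (1997), 'CART and best-ortho-basis: a connection', *Ann. Statist.* **25**, 1870–1911.

Efromovich, S. (2008), 'Adaptive estimation of and oracle inequalities for probability densities and characteristic functions', *Ann. Statist.* **36**, 1127–1155.

Goldenshluger, A. and Lepski, O. (2014), 'On adaptive minimax density estimation on $R^d$', *Probab. Theory Relat. Fields* **159**, 479–543.

Kerkyacharian, G., Lepski, O. and Picard, D. (2001), 'Nonlinear estimation in anisotropic multi-index denoising', *Probab. Theory Relat. Fields* **121**, 137–170.

Klemelä, J. (2006), Density estimation with multivariate histograms and best basis selection, manuscript. Published as 'Multivariate histograms with data-dependent partitions', *Statist. Sinica* **19** (2009), 159–176.

Lepski, O. (2015), 'Adaptive estimation over anisotropic functional classes via oracle approach', *Ann. Statist.* **43**, 1178–1242.

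Pinsker, M. S. (1980), 'Optimal filtering of square-integrable signals in Gaussian noise', *Probl. Inf. Transm.* **16**, 120–133.

Quan, M. and Lin, Z. (2024), 'Optimal one-pass nonparametric estimation under memory constraint', *J. Amer. Statist. Assoc.* **119**.

Rigollet, P. and Tsybakov, A. B. (2007), 'Linear and convex aggregation of density estimators', *Math. Methods Statist.* **16**, 260–280.

Robbins, H. (1951), Asymptotically subminimax solutions of compound statistical decision problems, *in* 'Proc. Second Berkeley Symposium on Mathematical Statistics and Probability'.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S. and Weinberger, M. J. (2005), 'Universal discrete denoising: known channel', *IEEE Trans. Inform. Theory* **51**, 5–28.

Zhang, C.-H. (2005), 'General empirical Bayes wavelet methods and exactly adaptive minimax estimation', *Ann. Statist.* **33**, 54–100.

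# A Oracle inequality

We use the standard argument of complexity regularization; see Barron (1991).

**Lemma 5** *Let $0<\epsilon<1$ and $H\ge1$. Consider finitely many candidates $g$, with positive weights $\pi(g)$ of sum at most one, in either of the following settings.*

*(a) The candidates and the target $u$ are vectors with coordinates in $[0,H]$, and $Y$ has independent Poisson coordinates with means $\tau u(i)$. Put $\gamma(g)=|g|^2-2\langle g,Y\rangle/\tau$, $e(g)=|g-u|^2$ and $\beta=\epsilon\tau/(4H)$.*

*(b) The candidates and the density $f$ take values in $[0,H]$, and $\gamma$ is given by (5). Put $e(g)=\|g-f\|_2^2$ and $\beta=\epsilon m/(16H^2)$.*

*If $\hat g$ minimizes $\gamma(g)+\beta^{-1}\log(1/\pi(g))$, then*
$$(1-\epsilon)\,Ee(\hat g)\le\min_g\big\{e(g)+\beta^{-1}\log(1/\pi(g))\big\}.$$

*Proof.* Let $\bar\gamma(g)$ be $\gamma(g)$ minus the value of $\gamma$ at the target. Then $E\bar\gamma(g)=e(g)$. We first show that
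$$\log E\exp(-\beta\bar\gamma(g))\le-(1-\epsilon)\beta e(g),\tag{20}$$
using $\exp(x)\le1+x+x^2$ for $|x|\le1$.

In (a), put $x_i=2\beta(g(i)-u(i))/\tau$, so that $|x_i|\le1$. The left side of (20) equals
$$-\beta e(g)+\sum_i\tau u(i)\big(\exp(x_i)-1-x_i\big)\le-\beta e(g)+4H\beta^2e(g)/\tau .$$

In (b), $\bar\gamma(g)$ is the mean of $m$ independent copies of $V=(g^2-f^2)(Z)-2(g-f)(X)$. We have $|V|\le3H^2$ and $EV^2\le16H^2e(g)$. So the left side of (20) is at most $-\beta e(g)+16H^2\beta^2e(g)/m$. In both settings (20) follows from the choice of $\beta$.

Summing over the candidates gives
$$E\Big[\pi(\hat g)\exp\big\{\beta[(1-\epsilon)e(\hat g)-\bar\gamma(\hat g)]\big\}\Big]\le1 .$$
By Jensen's inequality,
$$(1-\epsilon)Ee(\hat g)\le E\big[\bar\gamma(\hat g)+\beta^{-1}\log(1/\pi(\hat g))\big].$$
The expression in brackets does not decrease when $\hat g$ is replaced by any fixed candidate. □

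# B Auxiliary lemmas

## B.1 Dyadic averages

**Lemma 6** *If $\|D_h^lg\|_p\le Lh^s$ for all $h$, then $\|g-P_k^lg\|_p\le2L2^{-ks}$ for all $k\ge0$. For a step function on $\mathcal P_J$, it suffices to assume the bound for multiples $h$ of $2^{-J_l}$.*

*Proof.* Put $w=2^{-k}$. For $p<\infty$, Jensen's inequality gives
$$\|g-P_k^lg\|_p^p\le\frac2w\int_0^w\|D_h^lg\|_p^p\,dh\le2(Lw^s)^p .$$
For a step function the left side is zero if $k\ge J_l$. Otherwise the same argument applies, with an average over the multiples of $2^{-J_l}$ in $[0,w)$. The case $p=\infty$ follows by taking a limit. □

## B.2 Interpolation

Let $M_l=2^{J_l}\ge2$ and $w_l=1/M_l$. Let $b\ge0$ be a step function on $\mathcal P_J$, with values $b_k$ for $k\in\prod_l\{0,\dots,M_l-1\}$. Its multilinear *interpolant* is
$$F(x)=E\,b_{\lfloor y+U\rfloor},\qquad y_l=(M_l-1)x_l,$$
where $U$ is uniform on $[0,1)^d$.

**Lemma 7** *(a) We have $\|F-b\|_1\le3^d\sum_l\|D^l_{w_l}b\|_1$.*

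*(b) Let $0<s\le1$ and $\chi=\prod_lM_l/(M_l-1)$. If $\|D_h^lb\|_p\le Lh^s$ for all multiples $h$ of $w_l$, then $\|D_h^lF\|_p\le\chi Lh^s$ for all $0<h<1$.*

*(c) From independent Poisson counts with means $\tau b_k$, one can generate a Poisson process on $[0,1]^d$ with intensity $\tau\prod_l(M_l-1)\,F$.*

*Proof.* (a) In each coordinate, $\lfloor y+U\rfloor$ differs by at most one from the index of the cell containing $x$. Sum over the $3^d$ possible displacements, and make each displacement one coordinate at a time.

(b) Write $(M_l-1)h=k+\theta$, with $k$ an integer and $0\le\theta<1$. Let $\mathcal E$ be the event that the fractional part of $y_l+U_l$ is at least $1-\theta$. It has probability $\theta$ for every $y$, and
$$D_h^lF(x)=E\big[(D^l_{kw_l}b)_{\lfloor y+U\rfloor}1_{\mathcal E^c}\big]+E\big[(D^l_{(k+1)w_l}b)_{\lfloor y+U\rfloor}1_{\mathcal E}\big].$$

For $p<\infty$, Hölder's inequality bounds the $p$th power of the absolute value of the second term by
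$$\theta^{p-1}E\big[|(D^l_{(k+1)w_l}b)_{\lfloor y+U\rfloor}|^p1_{\mathcal E}\big].$$
Integrate in $x$ and substitute $z=y+U$. The event $\mathcal E$ restricts $z$ to a fraction $\theta$ of each unit cell. Hence the second term has norm at most $\chi\theta\|D^l_{(k+1)w_l}b\|_p$. Likewise the first has norm at most $\chi(1-\theta)\|D^l_{kw_l}b\|_p$. Both bounds are immediate for $p=\infty$. By concavity,
$$\|D_h^lF\|_p\le\chi Lw_l^s\big[(1-\theta)k^s+\theta(k+1)^s\big]\le\chi L\big((k+\theta)w_l\big)^s\le\chi Lh^s .$$

(c) Replace each point counted in cell $k$ by $k+U'-U$, using new independent uniform vectors $U,U'$ for each point. The result is a Poisson process with intensity $\tau\sum_kb_k\Pr(\lfloor y+U\rfloor=k)$ at $y$. Rescale from $y$ to $x$ and discard the points outside $[0,1]^d$. □
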